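\documentclass[12pt]{article}
\usepackage[margin=2.5cm]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm,booktabs}
\usepackage[authoryear]{natbib}
\usepackage[hidelinks]{hyperref}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{lemma}[theorem]{Lemma}
\numberwithin{equation}{section}
\newcommand{\R}{\mathbb{R}}
\newcommand{\Cx}{\mathbb{C}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Pb}{\mathbb{P}}
\newcommand{\ii}{\mathrm{i}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cE}{\mathcal{E}}
\newcommand{\cG}{\mathcal{G}}
\newcommand{\cH}{\mathcal{H}}
\newcommand{\cR}{\mathcal{R}}
\newcommand{\cU}{\mathcal{U}}
\newcommand{\cV}{\mathcal{V}}
\DeclareMathOperator{\vol}{vol}
\DeclareMathOperator{\Span}{Span}
\DeclareMathOperator{\re}{Re}

\title{Gradient descent solves phase retrieval in polynomial time from $O(n)$ measurements}
\author{Claude}
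\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle
\vspace*{-15mm}

\begin{abstract}
We show that gradient descent on the intensity loss recovers a vector of $\Cx^n$ from $O(n)$ Gaussian measurements in polynomially many iterations, starting from any polynomially bounded point whose gradient is not exponentially small. The only randomness in the algorithm is a jitter in the step size, which may itself be exponentially small.
\end{abstract}

\section{Introduction}

This paper concerns the recovery of a signal $x^\natural\in\Cx^n$, up to a global phase, from the intensities
\begin{equation}
y_i=|a_i^*x^\natural|^2,\qquad i=1,\dots,m,
\end{equation}
where the vectors $a_i\in\Cx^n$ are known. This is the basic inverse problem of coherent imaging \citep{shechtman}. The simplest way to attack it is to run gradient descent on the sum of the squared residuals.

For Gaussian vectors $a_i$, the optimal order $m=O(n)$ is attained by several more elaborate methods. They use semidefinite programming \citep{candesli}, truncation with a spectral initialization \citep{chencandes}, a different loss \citep{cai2022}, or additional variables \citep{mcrae}. The guarantees for plain gradient descent require $O(n\log n)$ measurements from a spectral initialization \citep{wf} and, for real signals, $O(n\log^{13}n)$ measurements from a random one \citep{ccfm}.

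\citet{fjl} proved that gradient descent converges to the signal from almost every initial point, for all small non-summable step sizes, when the fourth moment tensor of the $a_i$ is close to its Gaussian expectation in operator norm. Their work leaves two questions. The first is the sample size. A single Gaussian vector contributes about $n^2/m$ to that norm, so their criterion needs $m=\Omega(n^2)$. The second, raised in their conclusion, is the number of iterations. The difficulty is that the iterates may return many times to the region of saddle points. For general functions this can cost exponential time, even when every saddle is strict \citep{du}.

We obtain a polynomial number of iterations with $m=O(n)$. We leave the loss and the search direction unchanged, and we allow every initial point that is not critical. What we use is the freedom in the step sizes. We draw them independently from an interval, whose length may be exponentially small.

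A random step size perturbs the iterate only along the gradient, and for gradient flow it would merely reparametrize time. Our main technical result is that the discrete algorithm behaves differently. From every noncritical point, $22n$ such perturbations spread the iterate in all directions transverse to the global phase. Each approach to a saddle point therefore comes with fresh randomness, whatever the earlier history of the trajectory.

\section{Problem formulation and related work}

We fix the notation and the algorithm, and then compare our setting with earlier work.

\textbf{Notation:} We identify $\Cx^n$ with $\R^N$, $N=2n$, with the inner product $u\cdot v=\re(u^*v)$. Gradients, Hessians, determinants, volumes and the sign $\perp$ refer to this real structure. Spans and dimensions are complex unless stated otherwise. We write $z=x^\natural$. To a vector $x$ we attach the function $X(a)=a^*x$ and the numbers $X_i=X(a_i)$, and likewise $Y,Z,U,W$ to $y,z,u,w$. For a function $P$ of $a$, we write $\E P$ for its Gaussian mean and $\E_mP=\frac1m\sum_iP(a_i)$.

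The letter $C$ denotes absolute constants, and $M\ge m$ is an integer. The letter $\Gamma$ denotes a quantity of the form $\exp(M^C)$. Both $C$ and $\Gamma$ may change at each occurrence. A list of boundedly many vectors, or of functions in Gaussian $L^2$, is \emph{robustly independent} if its complex Gram matrix has all its eigenvalues in $[1/\Gamma,\Gamma]$. When this is a hypothesis, the constants in the conclusion depend on the constant in the hypothesis. A statement holds \emph{with high probability} if it holds with probability at least $1-C/n$ whenever $m\ge Cn$. We may therefore assume that $n$ and $m/n$ exceed any given constant.

\subsection{Problem formulation}

The signal $z$ is fixed and normalized by $\|z\|=1$. The $a_i$ are independent standard complex Gaussian vectors, so that $\E aa^*=I$. The loss and the set of solutions are
\begin{equation}
f(x)=\frac1{4m}\sum_{i=1}^m\big(|a_i^*x|^2-y_i\big)^2,\qquad \cG=\{e^{\ii\theta}z:\theta\in\R\}.
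\end{equation}
With $R=|X|^2-|Z|^2$, the gradient and the Hessian $H(x)$ are given by
\begin{equation}\label{eq:der}
\begin{aligned}
\nabla f(x)&=\E_m[RXa],\\
w\cdot H(x)w&=\E_m\big[R|W|^2+2(\re \bar XW)^2\big]
=\E_m\big[(2|X|^2-|Z|^2)|W|^2+\re(\bar X^2W^2)\big].
\end{aligned}
\end{equation}
Gradient descent is the iteration
\begin{equation}\label{eq:gd}
x_{k+1}=x_k-\alpha_k\nabla f(x_k).
\end{equation}
Its derivative with respect to $x_0$ is $J_k=(I-\alpha_{k-1}H(x_{k-1}))\cdots(I-\alpha_0H(x_0))$. Phase invariance gives
\begin{equation}\label{eq:sym}
\nabla f(x)\perp \ii x,\qquad H(x)(\ii x)=\ii\nabla f(x),\qquad J_k(\ii x_0)=\ii x_k .
\end{equation}

We call a run of \eqref{eq:gd} \emph{admissible}, with parameters $\bar\alpha$ and $M\ge m$, if
\begin{equation}\label{eq:adm}
64\sqrt{m(1+f(x_0))}\le 1/\bar\alpha\le M,\qquad \|\nabla f(x_0)\|\ge e^{-M},
\end{equation}
and the step sizes are independent random variables in $[\bar\alpha/2,\bar\alpha]$ with densities at most $e^M$. The initial point may depend arbitrarily on the measurements and on the signal. We write $\Pb_\alpha$ for probability over the step sizes alone.

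\subsection{Related work}

The landscape of $f$ was shown to be benign for $m\ge Cn\log^3n$ by \citet{sqw}. The bound was lowered to $Cn\log n$ by \citet{cai2023} for real signals and by \citet{mcrae} over both fields. For real signals, \citet{liu} showed that convexity near the solution fails below this size, while \citet{mannelli} gave heuristic and numerical evidence that gradient flow succeeds at a constant ratio $m/n$. A rigorous analysis at a constant ratio with a random start is available for approximate message passing \citep{amp}.

Turning a landscape into a running time usually requires second order steps or additive noise \citep{sqw,jin}. Without them, the general results on saddle avoidance are asymptotic \citep{lee,josz,musat}. Table~\ref{tab} compares the guarantees. We know of no earlier polynomial bound for exact recovery by \eqref{eq:gd} with $m=O(n)$, even from a spectral initialization.

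\begin{table}[ht]
\centering\footnotesize
\begin{tabular}{@{}lcccc@{}}
\toprule
\textbf{Work}&\textbf{Algorithm}&\textbf{Initialization}&\textbf{Samples}&\textbf{Iterations}\\
\midrule
\citet{wf}&GD&spectral&$O(n\log n)$&polynomial\\
\citet{chencandes}&truncated GD&spectral&$O(n)$&logarithmic\\
\citet{sqw}&trust region&arbitrary&$O(n\log^3n)$&polynomial\\
\citet{ccfm}&GD (real)&random&$O(n\log^{13}n)$&logarithmic\\
\citet{fjl}&GD&almost every&$\Omega(n^2)$&no bound\\
Theorem~\ref{thm:conv}&GD, jittered steps&any noncritical&$O(n)$&polynomial\\
\bottomrule
\end{tabular}
\caption{Recovery guarantees for Gaussian measurements. GD is gradient descent.}\label{tab}
\end{table}

Several ideas in our proof come from elsewhere. Our bound is a smoothed complexity bound in the sense of \citet{st}, in which only the step sizes are perturbed. Obtaining a density from random times through a rank condition is familiar from control theory and from randomly switched flows \citep{js,bh}. Our task is to verify such a condition at every point, with a quantitative bound. \citet{cll} used random coordinates and random step sizes to prove asymptotic saddle avoidance for coordinate descent, where the search directions already span the space. We also use the truncation method for lower bounds of \citet{km}, the Gaussian conditioning behind tridiagonal matrix models \citep{de}, a test direction from \citet{mcrae}, and the coupling of two trajectories of \citet{jin}.

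\section{Main results}

Our first theorem says that random step sizes act like noise of full dimension, up to the global phase.

\begin{theorem}\label{thm:smooth}
There is an absolute constant $C$ such that, if $m\ge Cn$, the following holds with probability at least $1-C/n$ over the measurements. For every admissible run and every Borel set $\cB\subset\Cx^n$ invariant under $x\mapsto e^{\ii\theta}x$,
\[
\Pb_\alpha(x_{22n}\in\cB)\le \exp(M^C)\vol(\cB)+e^{-M}.
\]
\end{theorem}

The proof occupies Sections~\ref{sec:anti} and~\ref{sec:control}. It rests on a count of equations. A direction that the step sizes cannot reach would give a solution to about $12N$ independent equations in about $11N$ unknowns.

The factor $\exp(M^C)$ is affordable, because the set of points that linger near a strict saddle shrinks exponentially with time. This leads to the convergence theorem.

\begin{theorem}\label{thm:conv}
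There is an absolute constant $C$ such that, if $m\ge Cn$, the following holds with probability at least $1-C/n$ over the measurements. For every admissible run, with probability at least $1-e^{-M/2}$ over the step sizes,
\[
d(x_k,\cG)^2\le(1-\bar\alpha/C)^{k-M^C}\qquad\text{for all }k\ge M^C .
\]
\end{theorem}

The proof is in Section~\ref{sec:conv}. We note three consequences.
\begin{itemize}
\item A run remains admissible when $M$ is increased. Hence gradient descent with small random step sizes converges almost surely to $\cG$ from every noncritical point.
\item Take $m=\lceil Cn\rceil$, $M=1/\bar\alpha=600m$, and step sizes uniform in $[(1-2^{-n})\bar\alpha,\bar\alpha]$. By Propositions~\ref{prop:event} and~\ref{prop:land}, every $x_0$ of norm $2$ satisfies \eqref{eq:adm}. From each such point, accuracy $\varepsilon$ is reached in $n^{O(1)}+O(n\log(1/\varepsilon))$ iterations.
\item If $x_0$ is uniform on that sphere, the probability of success does not depend on $z$, by unitary invariance. By Fubini's theorem, some deterministic sequence of step sizes, depending only on $n$, then achieves the same bound with probability $1-O(1/n)$ for each unit signal.
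\end{itemize}

Section~\ref{sec:anti} bounds the density of certain entries of the measurement tensor. Section~\ref{sec:control} deduces Theorem~\ref{thm:smooth}. Section~\ref{sec:land} gives the landscape estimate we need, and Section~\ref{sec:conv} deduces Theorem~\ref{thm:conv}.

\subsection{Anti-concentration of the measurement tensor}\label{sec:anti}

With $O(n)$ measurements, the fourth moment tensor does not concentrate in operator norm. Uniform lower bounds do survive. Let $\delta\in(0,1/4]$ be a small absolute constant, to be fixed in Appendix~\ref{app:land}.

\begin{proposition}\label{prop:event}
The following event $\cE$ holds with high probability. We have $\E_m|Z|^4\le3$, and $\E_m|X|^2\le4\|x\|^2$ for all $x$. Moreover,
\begin{equation}\label{eq:lower}
\frac1m\sum_{i\notin S}|P(a_i)|^2\ge(1-\delta)\,\E|P|^2
\end{equation}
for every set $S$ of at most $n$ indices and every complex valued polynomial $P$ of degree at most $3$ in at most $300$ real linear forms of $a$.
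\end{proposition}

See Appendix~\ref{app:event} for the proof. The bound \eqref{eq:lower} implies that many entries of the tensor can be varied independently by moving the $a_i$.

To state this, let $\cV\ni z$ be a subspace with orthogonal projector $\Pi$. A \emph{cubic form on $\cV$} is a complex valued homogeneous cubic polynomial in the real coordinates of $\Pi a$. Let $\cH$ be the space of real symmetric $N\times N$ matrices $G$ with $\Pi G\Pi=0$, equipped with the Frobenius inner product. We say that a random vector $\Phi$ has \emph{density at most $\Gamma$ on $\cE$} if
\[
\Pb(\{\Phi\in\cB\}\cap\cE\mid \Pi a_1,\dots,\Pi a_m)\le\Gamma\vol(\cB)\quad\text{for all Borel sets }\cB .
\]

\begin{proposition}\label{prop:density}
Fix a subspace $\cV\ni z$ of dimension $d\le11$.
\begin{enumerate}
\item[(i)] If $\phi_1,\dots,\phi_d$ are fixed orthonormal cubic forms on $\cV$, then $\big((I-\Pi)\E_m[\phi_la]\big)_{l\le d}\in(\cV^\perp)^d$ has density at most $\Gamma$ on $\cE$.
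\item[(ii)] If $z,y_0,\dots,y_9$ is a fixed robustly independent basis of $\cV$ and $G_j=H(y_j)-\Pi H(y_j)\Pi$, then $(G_0,\dots,G_8)\in\cH^9$ has density at most $\Gamma$ on $\cE$.
\end{enumerate}
\end{proposition}

See Appendix~\ref{app:density} for the proof. From here on, $y_j$ always denotes a vector and never an intensity. Part (ii) allows us to treat nine Hessians as independent generic matrices, apart from a block of bounded size.

\subsection{Controllability results}\label{sec:control}

Put $\tau=M^{-5}$. By \eqref{eq:der}, on $\cE$ we have $\|H(x)\|\le208M^3\le M^4$ for $\|x\|\le2M$, and all derivatives of $f$ are at most $M^C$ there. Thus eleven steps of size at most $4\tau$ from a point of norm at most $M$ stay in this ball. Each of them at most halves the norm of the gradient.

We first show that the steps can be chosen so that Proposition~\ref{prop:density}(ii) applies to the iterates.

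\begin{proposition}\label{prop:indep}
With high probability, the following holds for all $M\ge m$ and all $x_0$ with $\|x_0\|\le M$ and $\|\nabla f(x_0)\|\ge e^{-M}$. There are $\alpha_0,\alpha_1\in[0,4\tau]$ and $\alpha_2,\dots,\alpha_{10}\in[\tau,4\tau]$ such that $z,x_2,\dots,x_{11}$ are robustly independent.
\end{proposition}

See Appendix~\ref{app:indep} for the proof. The effect of one step size on a later iterate is
\begin{equation}\label{eq:sens}
\partial x_K/\partial\alpha_k=-J_KV_k,\qquad V_k=J_{k+1}^{-1}\nabla f(x_k)=J_k^{-1}\big(I-\alpha_kH(x_k)\big)^{-1}\nabla f(x_k).
\end{equation}
If a vector $p$ is orthogonal to $V_k$ for all small $\alpha_k$, then $J_k^{-T}p$ is orthogonal to $H(x_k)^l\nabla f(x_k)$ for all $l$. The next proposition extracts about $N/3$ equations from this condition. It extracts about $N$ more from the condition $\nabla f(x_k)\in\cV$, which by \eqref{eq:sym} is also a condition on the Hessian.

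\begin{proposition}\label{prop:krylov}
Let $\dim\cV\le11$, and let $H^0=\Pi H^0\Pi$ be symmetric with $\|H^0\|\le M^4$. Let $e,u\in\cV$ and $p\in\Cx^n$ be unit vectors with $e\perp u$ and $e\perp p$. For $0<\varepsilon\le1/2$, the set of $G\in\cH$ such that
\[
\|G\|\le2M^4,\qquad\|Ge\|\le\varepsilon,\qquad|p\cdot(H^0+G)^lu|\le\varepsilon\quad(0\le l\le N)
\]
has volume at most $\Gamma\varepsilon^{4N/3-24}$.
\end{proposition}

See Appendix~\ref{app:krylov} for the proof. Nine Hessians give about $12N$ equations, while ten iterates and the vector $p$ make $11N$ unknowns. A union bound gives the following statement, proved in Appendix~\ref{app:reach}.

\begin{proposition}\label{prop:reach}
With high probability, the following holds for all $M\ge m$, all $x_0$ with $\|x_0\|\le M$ and $\|\nabla f(x_0)\|\ge e^{-M}$, and all unit vectors $p\perp\ii x_0$. For some $j\le10$, the polynomial
\[
Q_j(\alpha_0,\dots,\alpha_j)=\det(J_{j+1})\;p\cdot V_j,
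\]
whose degree is at most $CN$, satisfies $\max_{[0,1]^{j+1}}|Q_j|\ge1/\Gamma$.
\end{proposition}

The step sizes that realize this maximum need not be admissible. This does no harm, since a polynomial that is large somewhere can be very small only on a set of small measure. To apply this along a run, we need the run to stay bounded.

\begin{proposition}\label{prop:descent}
Assume $\cE$ and \eqref{eq:adm}, and let $\Omega=\{x:f(x)\le f(x_0)\}$. For $x\in\Omega$ we have $\|x\|\le M$ and $\bar\alpha\|H(x)\|\le1/2$. If $x'=x-\alpha\nabla f(x)$ with $0\le\alpha\le\bar\alpha$, then
\[
f(x')\le f(x)-\tfrac\alpha2\|\nabla f(x)\|^2,\qquad\|\nabla f(x')\|\ge\tfrac12\|\nabla f(x)\| .
\]
\end{proposition}

See Appendix~\ref{app:descent} for the proof. By the last two propositions, each block of eleven random steps adds a new direction to the span of the $V_k$. Appendix~\ref{app:smooth} turns this into Theorem~\ref{thm:smooth}.

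\subsection{Landscape results}\label{sec:land}

We need a quantitative strict saddle property with $m=O(n)$. The results cited above require $\Omega(n\log n)$ measurements, so we include a proof. For $\gamma>0$, define
\[
\cR^1=\{\|\nabla f\|>\gamma\},\qquad\cR^2=\{\lambda_{\min}(H)\le-\gamma\},\qquad\cR^3=\{\gamma f\le\|\nabla f\|^2\}.
\]

\begin{proposition}\label{prop:land}
There is an absolute constant $\gamma\in(0,1)$ such that, with high probability, $\cR^1\cup\cR^2\cup\cR^3=\Cx^n$. In addition, $d(x,\cG)^2\le8f(x)$ for all $x$, and $\|\nabla f(x)\|\ge1$ whenever $\|x\|^2>3$.
\end{proposition}

See Appendix~\ref{app:land} for the proof. The logarithm in earlier bounds comes from the largest intensities. Over $\Cx$, one can turn the phase of $a_i^*x$ without changing its modulus to first order. Testing the Hessian in that direction bounds the residual $R_i$ from below, and no local convexity is needed.

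\subsection{Convergence of gradient descent}\label{sec:conv}

The last ingredient is a version of the coupling argument of \citet{jin}, proved in Appendix~\ref{app:thin}. Let $1\le\Lambda\le M^C$ be a Lipschitz constant for $H$ on the ball of radius $2M$.

\begin{proposition}\label{prop:thin}
Assume $\cE$ and \eqref{eq:adm}. Fix $T$ step sizes in $[\bar\alpha/2,\bar\alpha]$ and put $r=1/(6\Lambda T)$. Let $\cB$ be the set of $x\in\Omega\cap\cR^2$ whose $T$ iterates under these steps all lie within distance $r$ of $x$. Then $\vol(\cB)\le4(6M)^Ne^{-\gamma\bar\alpha T/4}$.
\end{proposition}

\begin{proof}[Proof of Theorem~\ref{thm:conv}]
Let $K=22n$. The sets $\cB$ of Proposition~\ref{prop:thin} are phase invariant. Choose an integer $T\le M^C$ so large that Theorem~\ref{thm:smooth} gives each of them probability at most $2e^{-M}$.

Next choose $\rho=M^{-C}\le\min(\gamma,r/T)$ so small that the set $\{f\le\rho^2/\gamma\}$ lies within distance $1$ of $\cG$ and meets neither $\cR^1$ nor $\cR^2$. This is possible because $d(x,\cG)^2\le8f(x)$, and because $\nabla f=0$ and $H\succeq0$ on $\cG$. By Proposition~\ref{prop:land}, this sublevel set lies in $\cR^3$. Since $M$ is large, $\rho\ge e^{-M}$.

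Call a time $k$ \emph{active} if $k=0$ or $\|\nabla f(x_k)\|\ge\rho$. The run restarted at an active time is admissible. By Proposition~\ref{prop:descent} and $f(x_0)\le M^2$, there are at most $D=1+4M^3/\rho^2$ active times. Hence some active time $k\le D(K+T)$ is followed by $K+T$ inactive ones. The $T$ iterates after $x_{k+K}$ then stay within distance $T\rho\le r$ of it.

For a fixed $k$, condition on the steps before time $k$ and on the steps from time $k+K$ on. The choice of $T$ shows that, with probability at least $1-2e^{-M}$, the situation just described does not occur with $x_{k+K}\in\cR^2$. A union bound over $k\le D(K+T)\le M^C$ leaves a failure probability of at most $e^{-M/2}$.

Outside this event, $x_{k+K}$ belongs to neither $\cR^1$ nor $\cR^2$, so $f(x_{k+K})\le\rho^2/\gamma$. All later iterates remain in this sublevel set and thus in $\cR^3$. They satisfy $f(x_{l+1})\le(1-\gamma\bar\alpha/4)f(x_l)$. The bound $d(x,\cG)^2\le8f(x)$ completes the proof.
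\end{proof}

\section{Conclusion and discussion}

We have shown that gradient descent on the intensity loss solves complex phase retrieval in polynomial time with the optimal order of measurements. The proof does not prevent the iterates from revisiting the saddle region. It shows that there are polynomially many visits and that the step sizes supply enough randomness to end each of them in polynomial time.

The result has several limitations. The exponent is large and we have not computed it, so the nearly linear iteration complexity anticipated by \citet{fjl} is not reached here. The analysis assumes exact arithmetic and a signal fixed independently of the measurements. The landscape argument is specific to the complex field. Finally, the step sizes may be constant up to a relative error $2^{-n}$, but not exactly constant. It would be interesting to know whether a random initial point can replace this last source of randomness when $m=O(n)$.

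\appendix
\section{Appendix}

\subsection{Proof of anti-concentration results}

\subsubsection{Proof of Proposition~\ref{prop:event}}\label{app:event}

\begin{proof}
The first two bounds follow from Chebyshev's inequality and the usual bound on the norm of a Gaussian matrix.

The sets $\{a:|P(a)|^2>t\}$ are defined by one polynomial inequality of bounded degree with $O(n)$ real parameters. Such a family has VC dimension $O(n)$ \citep{gj}. We apply the uniform law of large numbers \citep[Section 8.3]{ver} and the bounded differences inequality. With probability $1-2e^{-n}$, the empirical and Gaussian measures of every such set differ by at most $C\sqrt{n/m}$.

Normalize $\E|P|^2=1$. Then $\E|P|^4\le C$ by Gaussian hypercontractivity. For any $t_0>0$,
\[
\frac1m\sum_{i\notin S}|P(a_i)|^2\ge\int_0^{t_0}\Big(\Pb(|P|^2>t)-C\sqrt{\tfrac nm}-\tfrac nm\Big)dt\ge1-\frac C{t_0}-Ct_0\sqrt{\tfrac nm}.
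\]
Take $t_0=(m/n)^{1/4}$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:density}}\label{app:density}

The following lemma is applied here to the measurements, and later to the step sizes.

\begin{lemma}\label{lem:area}
Let $\xi\in\R^D$ have independent coordinates with densities at most $\omega$, and let $\Phi:\R^D\to\R^k$ be a polynomial map of degree at most $q$. Let $\Delta$ be the largest absolute value of a $k\times k$ minor of its Jacobian matrix. Then, for $\nu>0$ and every Borel set $\cB$,
\[
\Pb\big(\Phi(\xi)\in\cB,\ \Delta(\xi)\ge\nu\big)\le2^{D+1}(q\omega)^k\nu^{-1}\vol(\cB).
\]
The same bound holds if one coordinate is an angle $\theta\in[0,2\pi)$ and $\Phi$ is a polynomial in $\cos\theta$, $\sin\theta$ and the other coordinates.
\end{lemma}

\begin{proof}
There are at most $2^D$ minors. Fix one and condition on the coordinates that it does not involve. By B\'ezout's theorem, each value has at most $2q^k$ preimages at which this minor is nonzero. The factor $2$ accounts for the equation $\cos^2\theta+\sin^2\theta=1$. By the area formula, the part of $\Phi^{-1}(\cB)$ where the minor has absolute value at least $\nu$ has volume at most $2q^k\nu^{-1}\vol(\cB)$.
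\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:density}]
Put $b=(I-\Pi)a$. In both cases, the inner product of the random vector $\Phi$ with a unit vector has the form $\E_mP$. Here $P$ is a real homogeneous quartic polynomial, all of whose monomials have degree $1$ or $2$ in $b$. We claim that
\begin{equation}\label{eq:nondeg}
\E\|\nabla_bP\|^2\ge1/\Gamma .
\end{equation}
Each coordinate of $\nabla_bP$ is cubic in $a$ and affine in $b$. It therefore depends on at most $22+\binom{23}2\le300$ real linear forms. On $\cE$, \eqref{eq:lower} and \eqref{eq:nondeg} give
\[
\sum_i\|\nabla_{b_i}\E_mP\|^2=\frac1m\E_m\|\nabla_bP\|^2\ge1/\Gamma .
\]
Thus the Jacobian matrix of $\Phi$ with respect to $(b_1,\dots,b_m)$ has full row rank, and its singular values are at least $1/\Gamma$. All dimensions are at most $M^C$, so the Cauchy--Binet formula gives $\Delta\ge1/\Gamma$. Lemma~\ref{lem:area} yields the density bound. It remains to prove \eqref{eq:nondeg}.

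(i) Here $P=\re\sum_l\phi_l\,w_l^*b$ with $\sum_l\|w_l\|^2=1$. So $\nabla_bP=\sum_l\bar\phi_lw_l$ and $\E\|\nabla_bP\|^2=1$.

(ii) Let $(S_0,\dots,S_8)$ be a unit vector of $\cH^9$. From a real spectral decomposition $S_j=\sum_t\lambda_tw_tw_t^T$, define $h_j=\sum_t\lambda_t|W_t|^2$ and $s_j=\sum_t\lambda_tW_t^2$. Then
\[
a\cdot S_ja=\tfrac12(h_j+\re s_j)(a).
\]
So $h_j$ and $s_j$ determine $S_j$. Replacing $a$ by $e^{\ii\theta}a$ shows that both vanish on $\cV$. By \eqref{eq:der}, $\sum_j\operatorname{tr}(S_jG_j)=\E_mP$ with
\[
P=\sum_j\Big[(2Y_j\bar Y_j-Z\bar Z)h_j+\tfrac12\bar Y_j^2s_j+\tfrac12Y_j^2\bar s_j\Big].
\]
We expand polynomials in the variables $Z,Y_0,\dots,Y_9,B_1,\dots,B_{n-11}$ and their conjugates, where $B_t=a^*e_t$ for an orthonormal basis $(e_t)$ of $\cV^\perp$. The basis of $\cV$ is robustly independent, and every monomial of $P$ involves $b$. Hence $(\E\|\nabla_bP\|^2)^{1/2}$ is at least $1/\Gamma$ times the largest coefficient of $P$.

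It now suffices to bound the coefficients of the $h_j$ and $s_j$ by those of $P$. We write $P[\,\cdot\,]$ for a coefficient. Let $B$ be one of the $B_t$ and let $V$ be any of the variables. Then
\[
P[BY_j\bar Y_j\bar V]=2h_j[B\bar V]\quad\text{if }V\ne Y_j,\qquad
P[BZ\bar Z\bar Y_j]=-\sum_lh_l[B\bar Y_j].
\]
The first identity gives every $h_j[B\bar V]$ with $V\neq Y_j$, and the second then gives $h_j[B\bar Y_j]$. Since $h_j$ is real and vanishes on $\cV$, this determines $h_j$. Once the terms containing the $h_j$ are subtracted from $P$, the coefficient of $BV\bar Y_j^2$ is $\frac12s_j[BV]$. So all coefficients of the $h_j$ and $s_j$ are at most $C$ times the largest coefficient of $P$. As $\sum_j\|S_j\|_F^2=1$, this proves \eqref{eq:nondeg}.
\end{proof}

\subsection{Proof of controllability results}

\subsubsection{Proof of Proposition~\ref{prop:indep}}\label{app:indep}

\begin{proof}
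We first show that, with high probability:
\begin{itemize}
\item[$(\ast)$] For every subspace $\cV\ni z$ of dimension $d\le10$ and all robustly independent cubic forms $\phi_1,\dots,\phi_d$ on $\cV$, some $\E_m[\phi_la]$ is at distance at least $1/\Gamma$ from $\cV$.
\end{itemize}
By orthonormalization and linearity, it is enough to treat orthonormal forms and $M=m$. An orthonormal basis of $\cV$ beginning with $z$, together with the coefficients of the forms, ranges over a bounded set in dimension $(d-1)N+C$. Take an $\varepsilon$-net of this set. On $\cE$, the vectors $(I-\Pi)\E_m[\phi_la]$ are $m^C$-Lipschitz in these parameters. By Proposition~\ref{prop:density}(i), the probability that $\cE$ holds and that they all have norm at most $\varepsilon$ for some parameter is at most
\[
(C/\varepsilon)^{(d-1)N+C}\;\Gamma\varepsilon^{d(N-2d)}\le\Gamma\varepsilon .
\]
Taking $\varepsilon=e^{-m}/\Gamma$ proves $(\ast)$.

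Now put $\phi_y=(|Y|^2-|Z|^2)Y$, so that $\nabla f(y)=\E_m[\phi_ya]$. Along a line,
\[
\phi_{y-tu}=\sum_{l=0}^3t^l\psi_l,\qquad\psi_0=\phi_y,\quad\psi_2=U^2\bar Y+2YU\bar U,\quad\psi_3=-U^2\bar U .
\]
Lagrange interpolation gives the following fact.
\begin{itemize}
\item[$(\ast\ast)$] Suppose that some $\E_m[\psi_la]$ is at distance at least $1/\Gamma$ from $\cV$, and that $1/\Gamma\le\tau'\le\tau$. Then $d(\nabla f(y-tu),\cV)\ge1/\Gamma$ for some $t\in\{\tau',2\tau',3\tau',4\tau'\}$.
\end{itemize}
We construct the steps one at a time. The gradient keeps a norm of at least $1/\Gamma$ throughout.

\emph{Step 1: $z$ and $x_1$ are robustly independent.} Let $v=\E_m[|Z|^2Za]$. We have $\|v\|\le M^C$, and $d(v,\Cx z)\ge1/\Gamma$ by $(\ast)$ with $d=1$. Since $\nabla f(\zeta z)=(|\zeta|^2-1)\zeta v$, it follows that $d(\nabla f(\zeta z),\Cx z)\ge\|\nabla f(\zeta z)\|/\Gamma$. Applying this to the projection of $x_0$ on $\Cx z$ gives
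\[
d(x_0-\tau\nabla f(x_0),\Cx z)\ge1/\Gamma-M^Cd(x_0,\Cx z).
\]
So $\alpha_0=0$ or $\alpha_0=\tau$ yields $d(x_1,\Cx z)\ge1/\Gamma$.

\emph{Step 2: $z$, $x_2$ and $\nabla f(x_2)$ are robustly independent.} Let $y=x_1$, $\cV=\Span(z,y)$, $u=\Pi\nabla f(y)$ and $\nu=\|\nabla f(y)-u\|$. Let $\sigma(x)$ be the least singular value of the matrix $[z,x,\nabla f(x)]$. Then $\sigma(y)\ge\nu/\Gamma$. If $\nu\ge\|\nabla f(y)\|/2$, we take $\alpha_1=0$.

Otherwise $\|u\|\ge1/\Gamma$. Arrange the coefficients of $\psi_0$ and $\psi_3$ in matrices with rows $Y^2,YZ,Z^2$ and columns $\bar Y,\bar Z$. The matrix of $\psi_0=Y^2\bar Y-YZ\bar Z$ has two singular values equal to $1$, whereas the matrix of $\psi_3$ has rank one. So $\psi_0$ and $\psi_3$ are robustly independent.

Choose $\tau'\in[1/\Gamma,\tau]$ with $4\tau'\|u\|\le d(y,\Cx z)/2$. By $(\ast)$ with $d=2$ and $(\ast\ast)$, some $t\le4\tau'$ satisfies $\sigma(y-tu)\ge1/\Gamma$. Therefore
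\[
\sigma(y-t\nabla f(y))\ge1/\Gamma-M^C\nu .
\]
Together with $\sigma(y)\ge\nu/\Gamma$, this shows that $\alpha_1=0$ or $\alpha_1=t$ yields $\sigma(x_2)\ge1/\Gamma$.

\emph{Step 3: induction.} Write $y_j=x_{j+2}$. Suppose that $k\le7$ and that $z,y_0,\dots,y_k$ and $u=\nabla f(y_k)$ are robustly independent. Their span $\cV$ has dimension $k+3$. Consider the $k+3$ forms $\phi_{y_0},\dots,\phi_{y_k},\psi_2,\psi_3$, where the last two belong to the line $y_k-tu$. Each contains a monomial that the others lack, namely $Y_j^2\bar Y_j$, $U^2\bar Y_k$ and $U^2\bar U$ respectively. So they are robustly independent.

The vectors $\E_m[\phi_{y_j}a]=\nabla f(y_j)$ lie in $\cV$. Hence the form provided by $(\ast)$ is $\psi_2$ or $\psi_3$. By $(\ast\ast)$, a step in $[\tau,4\tau]$ leads to a point $y_{k+1}$ with $d(\nabla f(y_{k+1}),\cV)\ge1/\Gamma$. Since $z,y_0,\dots,y_{k+1}$ is a robustly independent basis of $\cV$, the hypothesis holds for $k+1$.

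Once $k=8$, a last step of size $\tau$ gives $y_9=x_{11}$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:krylov}}\label{app:krylov}

\begin{proof}
Spans and dimensions are real in this proof. The set is empty unless $|p\cdot u|\le\varepsilon$. We replace $u$ by its normalized projection on $p^\perp$. This changes the last constraints only by replacing $\varepsilon$ with $\Gamma\varepsilon$. Now $e,u,p$ are orthonormal vectors of $\cU=\cV+\R p$, and $\dim\cU\le23$.

By Fubini's theorem, we may freeze the $\cU\times\cU$ block of $G$ and absorb it into $H^0$. On a ball of radius $M^C$, Lebesgue measure is at most $\Gamma$ times Gaussian measure. It therefore suffices to bound the probability of the constraints when $G$ is a GOE matrix, with off-diagonal variance $1$, whose $\cU\times\cU$ block is set to zero. Write
\[
G=G'+w_ee^T+ew_e^T+w_pp^T+pw_p^T,\qquad w_e=Ge,\quad w_p=Gp .
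\]
The vectors $w_e,w_p$ are standard Gaussian in $\cU^\perp$, and $w_e,w_p,G'$ are independent. The constraint $\|w_e\|\le\varepsilon$ has probability at most $\Gamma\varepsilon^{N-23}$.

Let $H=H^0+G$. Define
\[
\tilde H=(I-pp^T)H^0(I-pp^T)+G',\qquad u_l=\tilde H^lu,\qquad L=\lfloor N/3\rfloor .
\]
Under the constraints, $\|(I-pp^T)H(I-pp^T)-\tilde H\|\le2\varepsilon$ and $|p\cdot H^lu|\le\Gamma\varepsilon$. Since $\|H\|,\|\tilde H\|\le M^C$, a telescoping sum gives $\|H^lu-u_l\|\le\Gamma\varepsilon$ for all $l\le L$. Consequently,
\begin{equation}\label{eq:lin}
|w_p\cdot u_l+p\cdot H^0u_l|=|p\cdot Hu_l|\le\Gamma\varepsilon,\qquad l=1,\dots,L.
\end{equation}
The vectors $u_l$ depend only on $G'$. Let $\cU_l=\cU+\Span(u_1,\dots,u_l)$ and $\beta_l=d(u_l,\cU_{l-1})$. Given $G'$, the Gaussian vector $(w_p\cdot u_l)_{1\le l\le L}$ has density at most $(\beta_1\cdots\beta_L)^{-1}$. So \eqref{eq:lin} has probability at most $\Gamma\varepsilon^L\,\E(\beta_1\cdots\beta_L)^{-1}$. Since $N-23+L\ge4N/3-24$, it remains to show that this expectation is at most $1$.

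Let $\zeta$ be standard Gaussian in $\R^D$, let $v\in\R^D$, and let $s$ be an integer with $0\le s\le D-2$. Anderson's inequality and the moments of the $\chi$ distribution give
\begin{equation}\label{eq:neg}
\E\|v+\zeta\|^{-s}\le\E\|\zeta\|^{-s}\le1 .
\end{equation}
Reveal $G'$ successively on $\cU_0\subset\cU_1\subset\cdots$, and let $\mathcal F_l$ be generated by its restriction to $\cU_{l-1}$. Then $u_1,\dots,u_l$ are $\mathcal F_l$-measurable. Given $\mathcal F_l$, the compression of $G'$ to $\cU_{l-1}^\perp$ is a GOE matrix.

Write $u_l=\beta_lq_l+u_l'$, with $u_l'\in\cU_{l-1}$ and a unit vector $q_l\perp\cU_{l-1}$. The projection of $u_{l+1}=\tilde Hu_l$ on $\cU_l^\perp$ is an $\mathcal F_l$-measurable vector plus $\beta_l$ times the projection of $G'q_l$. The latter is standard Gaussian in dimension at least $N-23-L\ge L+2$. By \eqref{eq:neg},
\[
\E[\beta_{l+1}^{-s}\mid\mathcal F_l]\le\beta_l^{-s}\qquad(s\le L).
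\]
Applying this for $l=L-1,\dots,1$ gives $\E(\beta_1\cdots\beta_L)^{-1}\le\E\beta_1^{-L}$. Finally, $\beta_1=\|G'u\|$ is the norm of a standard Gaussian vector of $\cU^\perp$, so $\E\beta_1^{-L}\le1$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:reach}}\label{app:reach}

\begin{proof}
Fix $M$. A \emph{configuration} consists of points $y_0,\dots,y_9$ of norm at most $2M$, numbers $t_0,\dots,t_8\in[\tau,4\tau]$, and a unit vector $p_0$, subject to two conditions:
\begin{itemize}
\item $z,y_0,\dots,y_9$ are robustly independent, with the constant of Proposition~\ref{prop:indep};
\item $u_j=(y_j-y_{j+1})/t_j$ satisfies $u_j\perp\ii y_j$ for $j\le8$.
\end{itemize}
The set of configurations does not depend on the measurements. It contains an $\varepsilon$-net of cardinality at most $(CM/\varepsilon)^{11N+9}$.

Put $H_j=H(y_j)$ and $p_{j+1}=(I-t_jH_j)^{-1}p_j$. Call a configuration \emph{$\varepsilon$-bad} if, for all $j\le8$ and $l\le N$,
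\[
\|\nabla f(y_j)-u_j\|\le\varepsilon,\qquad|p_j\cdot\ii y_j|\le\varepsilon,\qquad|p_j\cdot H_j^lu_j|\le\varepsilon .
\]
On $\cE$, these quantities are $\Gamma$-Lipschitz functions of the configuration. So if an $\varepsilon$-bad configuration exists, some point of the net is $\Gamma\varepsilon$-bad.

Fix a point of the net and let $\cV=\Span(z,y_0,\dots,y_9)$. Condition on the $\Pi a_i$, which determine the blocks $\Pi H_j\Pi$. Let $G_j=H_j-\Pi H_j\Pi$, and let $\hat p_j$ be the normalized projection of $p_j$ on $(\ii y_j)^\perp$. The norms of $y_j$, $u_j$ and $p_j$ are at least $1/\Gamma$. By \eqref{eq:sym}, $G_j(\ii y_j)=\ii(I-\Pi)\nabla f(y_j)$.

Suppose that $\cE$ holds and that the point is $\Gamma\varepsilon$-bad, with $\Gamma\varepsilon$ small. Then each $G_j$ belongs to the set of Proposition~\ref{prop:krylov}, with $\Gamma\varepsilon$ in place of $\varepsilon$ and with
\[
H^0=\Pi H_j\Pi,\qquad e=\ii y_j/\|y_j\|,\qquad u=u_j/\|u_j\|,\qquad p=\hat p_j .
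\]
The vector $\hat p_j$ depends only on $G_0,\dots,G_{j-1}$. Integrating over $G_8,\dots,G_0$ in this order, we find that $(G_0,\dots,G_8)$ lies in a set of volume at most $\Gamma\varepsilon^{12N-216}$. By Proposition~\ref{prop:density}(ii),
\[
\Pb(\cE\text{ holds and some configuration is }\varepsilon\text{-bad})\le(CM/\varepsilon)^{11N+9}\,\Gamma\varepsilon^{12N-216}\le\Gamma\varepsilon .
\]
We choose $\varepsilon=\exp(-M^C)$ so that this is at most $e^{-M}$, and we sum over $M\ge m$.

Now let $x_0$ and $p$ be given, and take the steps of Proposition~\ref{prop:indep}. Let $y_j=x_{j+2}$ and $t_j=\alpha_{j+2}$, and let $p_0$ be the normalization of $J_2^{-T}p$. By \eqref{eq:sym}, this is a configuration, and it satisfies $\nabla f(y_j)=u_j$ and $p_j\perp\ii y_j$. It is not $\varepsilon$-bad. Hence there are $j\le10$ and $l\le N$ such that
\[
c_l:=(J_j^{-T}p)\cdot H(x_j)^l\nabla f(x_j)\quad\text{satisfies}\quad|c_l|\ge1/\Gamma .
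\]
Freeze $\alpha_0,\dots,\alpha_{j-1}$ and regard $Q_j$ as a polynomial in $t=\alpha_j$. By \eqref{eq:sens}, for complex $t$ with $|t|\le\tau$,
\[
Q_j(t)=\det(J_j)\det(I-tH(x_j))\sum_{l\ge0}c_lt^l .
\]
The product of the two determinants has modulus at least $2^{-11N}$. Cauchy's estimate gives $\max_{|t|=\tau}|Q_j(t)|\ge1/\Gamma$.

The entries of $J_{j+1}$ and of $\nabla f(x_j)$ have bounded degree in the steps. By the adjugate formula, $Q_j$ is a polynomial of degree at most $CN$. The coefficients of a univariate polynomial of degree $q$ are at most $C^q$ times its maximum modulus on $[0,1]$. Hence $\max_{t\in[0,1]}|Q_j(t)|\ge1/\Gamma$.
\end{proof}

\subsubsection{Proof of Proposition~\ref{prop:descent}}\label{app:descent}

\begin{proof}
Let $x\in\Omega$. By \eqref{eq:lower} with $P=|X|^2$ and the triangle inequality,
\[
\|x\|^2\le(\E_m|X|^4)^{1/2}\le\sqrt3+2\sqrt{f(x_0)}\le\sqrt{7(1+f(x_0))}\le M .
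\]
So every $|X_i|^2$ and every $|Z_i|^2$ is at most $\sqrt{7m(1+f(x_0))}$. By \eqref{eq:der},
\[
\|H(x)\|\le4\max_i\max(3|X_i|^2,|Z_i|^2)\le32\sqrt{m(1+f(x_0))}\le\frac1{2\bar\alpha}.
\]
We may assume $\nabla f(x)\ne0$. As long as the segment from $x$ to $x-t\nabla f(x)$ stays in $\Omega$ and $t\le\bar\alpha$, Taylor's formula gives $f(x-t\nabla f(x))\le f(x)-\frac t2\|\nabla f(x)\|^2$. By continuity, the segment stays in $\Omega$ up to $t=\bar\alpha$. Both inequalities follow.
\end{proof}

\subsubsection{Proof of Theorem~\ref{thm:smooth}}\label{app:smooth}

\begin{proof}
Let $K=11N=22n$. By Proposition~\ref{prop:descent}, for $k\le K$ we have $\|x_k\|\le M$ and $\|\nabla f(x_k)\|\ge2^{-K}e^{-M}\ge e^{-2M}$. The singular values of $J_k$ lie in $[2^{-K},2^K]$. Also $\|x_0\|\ge1/\Gamma$, because $\nabla f(0)=0$.

We use the inequality of \citet{bg}: a nonzero polynomial $Q$ of degree at most $q$ in $d$ variables satisfies
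\begin{equation}\label{eq:remez}
\vol\Big\{t\in[0,1]^d:|Q(t)|\le\eta\max_{[0,1]^d}|Q|\Big\}\le4d\,\eta^{1/q}.
\end{equation}

We build a list of $N$ vectors, beginning with $\ii x_0$. At each time $k=0,11,\dots,11(N-2)$, choose a unit vector $p$ orthogonal to the current list, as a measurable function of the past. By \eqref{eq:sym}, $J_k^{-T}p\perp\ii x_k$. Apply Proposition~\ref{prop:reach}, with parameter $2M$, to the point $x_k$ and the normalization of $J_k^{-T}p$. This gives an index $j\le10$ and a polynomial $Q_j$ in the next $j+1$ step sizes.

These step sizes have joint density at most $e^{11M}$. We use \eqref{eq:remez} with $q=CN$ and $\eta=(e^{-13M}/44)^q$. With conditional probability at least $1-e^{-2M}$, we get $|Q_j|\ge1/\Gamma$ and thus $|p\cdot V_{k+j}|\ge1/\Gamma$. We add $V_{k+j}$ to the list. The value of $\Gamma$ is the same at every stage.

With probability at least $1-Ne^{-2M}\ge1-e^{-M}$, each vector of the final list is at distance at least $1/\Gamma$ from the real span of the earlier ones. The determinant of the list then has modulus at least $1/\Gamma$.

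Let $\theta$ be an independent uniform angle, and put $\Phi(\theta,\alpha_0,\dots,\alpha_{K-1})=e^{\ii\theta}x_K$. This map has degree at most $3^K$. By \eqref{eq:sym} and \eqref{eq:sens}, its Jacobian matrix is
\[
e^{\ii\theta}J_K\,[\,\ii x_0,\,-V_0,\,\dots,\,-V_{K-1}\,].
\]
On the event above, it has an $N\times N$ minor of modulus at least $1/\Gamma$. Since $\cB$ is phase invariant, Lemma~\ref{lem:area} gives
\[
\Pb_\alpha(x_K\in\cB)=\Pb(\Phi\in\cB)\le2^{K+2}(3^Ke^M)^N\,\Gamma\vol(\cB)+e^{-M}.\qedhere
\]
\end{proof}

\subsection{Proof of landscape results}

\subsubsection{Proof of Proposition~\ref{prop:land}}\label{app:land}

\begin{proof}
The constants in $O(\delta)$ below are absolute and do not depend on $\delta$. The ratio $m/n$ is taken large in terms of $\delta$. Recall that
\[
\E|X|^2|W|^2=\|x\|^2\|w\|^2+|x^*w|^2,\qquad\E\bar X^2W^2=2(x^*w)^2 .
\]
Let $\kappa=(m/n)^{1/4}$ and $S=\{i:|Z_i|^2>\kappa\}$.

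\emph{Step 1: probabilistic estimates.} With high probability, $\cE$ and the following statements hold.
\begin{enumerate}
\item[(a)] $\sum_{i\in S}|Z_i|^2\le\delta n$, and the Gram matrix of $(a_i)_{i\in S}$ has its eigenvalues in $[(1-\delta)n,(1+\delta)n]$.
\item[(b)] $\frac1m\sum_{i\notin S}|Z_i|^2|W_i|^2\le(1+\delta)\|w\|^2+|z^*w|^2$ for all $w$.
\item[(c)] For all $x$ with $\|x\|^2\le3$ and $\E_m|X|^4\le9$, the sums $\frac1m\sum_j|X_j|^2|W_j|^2$ and $\frac1m\sum_j\bar X_j^2W_j^2$ are within $\delta$ of the two expectations above. This holds for $w=z$. It also holds for $w=a_i/\|a_i\|$ with $i\in S$, if the term $j=i$ is omitted.
\end{enumerate}

For (a), note that $|Z|^2$ is a standard exponential variable. The mean and the variance of $\sum_{i\in S}|Z_i|^2$ are thus at most $C\kappa^6e^{-\kappa}n$. By Chebyshev's inequality, this sum and $|S|$ are at most $\delta^3n$ with high probability. The components of the $a_i$ orthogonal to $\Cx z$ are independent of $S$. The claim on the Gram matrix then follows from the two-sided bound on the singular values of a Gaussian matrix \citep[Section 4.6]{ver}.

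For (c), fix a unit vector $w$ and split each sum according to whether $|W_j|^2\le\kappa$. The terms with $|W_j|^2\le\kappa$ give a quadratic form in $x$, whose summands have sub-exponential norm at most $C\kappa$. By Bernstein's inequality and a net, this form is uniformly within $C\kappa\sqrt{n/m}=C/\kappa$ of its mean, with probability $1-Ce^{-n}$. For $w=z$, this proves (b).

By the Cauchy--Schwarz inequality, the remaining terms contribute at most
\[
3\Big(\frac1m\sum_j|W_j|^4\mathbf 1_{\{|W_j|^2>\kappa\}}\Big)^{1/2}.
\]
A fourth moment bound shows that this is at most $\delta/4$ with probability $1-C/m^2$. The corresponding part of the expectation is also at most $\delta/4$. This proves (c) for a fixed $w$. For $w=a_i/\|a_i\|$, we condition on $a_i$. The probability that some $i\in S$ fails is then at most $C\,\E|S|\,(m^{-2}+e^{-n})\le C/n$.

\emph{Step 2: the two additional claims.} Let $q=(\E_m|X|^4)^{1/2}$, so that $q\ge\|x\|^2$ by \eqref{eq:lower}. If $q>3$, then
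\[
\nabla f(x)\cdot x=\E_m|X|^4-\E_m|X|^2|Z|^2\ge q(q-\sqrt3)\ge q\ge\|x\|,
\]
and so $\|\nabla f(x)\|\ge1$. Next write $s=\|x\|^2$ and $|z^*x|^2=sc$ with $c\in[0,1]$, and put $\mu=1-c$. Then
\[
F:=\E R^2=2(s-1)^2+2s\mu,\qquad4f(x)\ge(1-\delta)F .
\]
Since $|1-\sqrt{sc}|\le|1-s|+\sqrt{s\mu}$, we obtain
\[
d(x,\cG)^2=s\mu+(1-\sqrt{sc})^2\le\tfrac32F\le8f(x).
\]

From now on, assume that $\|\nabla f(x)\|\le\delta$ and $H(x)\succeq-\delta I$. We must prove that $f(x)\le C\|\nabla f(x)\|^2$. By Step 2, $s\le q\le3$, so (c) applies to both $x$ and $z$.

\emph{Step 3: $x$ is correlated with $z$.} Averaging the Hessian over the directions $z$ and $\ii z$ and using (c) gives
\[
s(1+c)\ge1-O(\delta).
\]
In particular, $s\ge\frac12-O(\delta)$. The bound $\nabla f(x)\cdot x=O(\delta)$, together with (c) and \eqref{eq:lower}, gives $2s\le1+c+O(\delta)$. Thus $(1+c)^2\ge2-O(\delta)$. For small $\delta$, we get $c\ge0.4$ and
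\begin{equation}\label{eq:gap}
s-\mu\ge\frac{c^2}{1+c}-O(\delta)\ge0.1 .
\end{equation}

\emph{Step 4: the large intensities.} Let $i\in S$ with $R_i<0$, and let $w=a_i/\|a_i\|$. By (a), $|X_i|^2\le|Z_i|^2\le\delta n$. So $|x^*w|^2$ and $|z^*w|^2$ are $O(\delta)$. Choose $\zeta\in\Cx$ with $|\zeta|=1$ and $\re(\bar X_i\zeta)=0$. Separating the $i$th term in \eqref{eq:der} and using (c), we find
\[
-\delta\le(\zeta w)\cdot H(x)(\zeta w)=\frac{\|a_i\|^2}mR_i+2s-1+O(\delta).
\]
Hence there is a nonnegative number $\vartheta=2s-1+O(\delta)$ such that $-R_i\le\vartheta m/n$ for all $i\in S$.

\emph{Step 5: conclusion.} Let $t=x^*z/s$ and $w=z-tx$. Then $x^*w=0$ and $\|w\|^2=z^*w=\mu$. Expanding $|W|^2=-R+(1+|t|^2)|X|^2-2\re(\bar X\bar tZ)$ gives
\[
4f(x)=-\E_m[R|W|^2]+\nabla f(x)\cdot v,\qquad v=(1-|t|^2)x-2\bar tw .
\]
Since $1-|t|^2=(s-1+\mu)/s$, we have $\|v\|\le C\sqrt F$.

We bound the indices outside $S$ by (b) and by \eqref{eq:lower} with $P=XW$. We bound the indices in $S$ by Step 4 and (a). This yields
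\[
-\E_m[R|W|^2]\le(1+\delta)\mu+\mu^2-(1-\delta)s\mu+(1+\delta)\vartheta\mu=\mu\big(\mu+s+O(\delta)\big).
\]
By \eqref{eq:gap} and $s\le3$, for small $\delta$ the right side is at most $\mu(2s-0.09)\le0.985F$. We now fix $\delta\le0.005$ small enough for all the steps above. Since $F\le4f(x)/(1-\delta)$, we obtain
\[
4f(x)\le0.99\cdot4f(x)+C\|\nabla f(x)\|\sqrt{f(x)} .
\]
Thus $f(x)\le C\|\nabla f(x)\|^2$, and we may take $\gamma=\min(\delta,1/C)$.
\end{proof}

\subsection{Proof of global convergence}

\subsubsection{Proof of Proposition~\ref{prop:thin}}\label{app:thin}

\begin{proof}
Cover $\cB$ by at most $(3M/r)^N$ balls of radius $r$ centered in $\cB$. Let $y$ be one of the centers. Let $v$ be a unit eigenvector for the lowest eigenvalue $-\lambda\le-\gamma$ of $H(y)$. By Proposition~\ref{prop:descent}, $\|I-\alpha_kH(y)\|=1+\alpha_k\lambda$. Put
\[
\varpi=\prod_{k<T}(1+\alpha_k\lambda)\ge e^{\gamma\bar\alpha T/4}.
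\]
Suppose that two points of $\cB$ in this ball differ by $tv$. Their iterates stay within distance $2r$ of $y$. The differences $d_k$ of the iterates therefore satisfy
\[
d_{k+1}=(I-\alpha_kH(y)+E_k)d_k,\qquad\|E_k\|\le2r\Lambda=\frac1{3T}.
\]
Expanding the product gives $\|d_T-\varpi tv\|\le(e^{1/3}-1)\varpi|t|\le\varpi|t|/2$. Since $\|d_T\|\le4r$, we get $|t|\le8r/\varpi$.

So the part of $\cB$ in this ball meets each line parallel to $v$ in a set of length at most $8r/\varpi$. Its volume is at most $(2r)^{N-1}\cdot8r/\varpi$. Summing over the balls gives the result.
\end{proof}

\end{document}
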